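# How much slower than its coarsest chain can a multilevel Gibbs sampler be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a balanced Gaussian hierarchy with known variances, the Gibbs sampler splits into independent chains, one for each level of coarseness. Zanella and Roberts showed for scalar models that the coarsest chain is the slowest under the centred parametrization, and under every centred/non-centred parametrization with at most four levels. We determine how far this ordering can be extended. Take $k\ge3$ levels and effects of dimension $\ell$, and allow arbitrary level-specific covariates or level-wise partial non-centering. The largest possible ratio between the relaxation time of the sampler and that of its coarsest chain is then $k^2\ell^{1-2/k}$, up to absolute constants. For three levels it lies between $\ell^{1/3}$ and $7\ell^{1/3}$. For scalar effects and a fixed coarsest rate $\rho\in(0,1)$, the largest possible relaxation time is asymptotic to $k^2\rho^2/\{2\pi^2(1-\rho)\}$ as $k\to\infty$, and a fully non-centred model attains this asymptotic value. Among centred/non-centred parametrizations, the ordering already fails with five levels.

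## 1 Introduction

The efficiency of the Gibbs sampler for a hierarchical model depends strongly on the parametrization (Gelfand et al., 1995). For Gaussian targets the rate of convergence is the spectral radius of an explicit matrix (Roberts and Sahu, 1997), but that matrix is as large as the model. Zanella and Roberts (2021), henceforth ZR, removed this obstacle for symmetric nested models. They decomposed the sampler into $k$ independent chains, the coarsest of which involves only the $k$ level averages. When this chain is the slowest, one can tune and diagnose the whole sampler by looking at those averages.

ZR established this ordering for all centred/non-centred parametrizations with three levels (Theorem 2) or four levels (Section 7.6), and for the centred parametrization at any depth (Theorem 11). The other deep parametrizations were left open, as were multivariate and regression models. Yang and Liu (2021) analyse two-level models of the latter kinds and raise the extension to deeper ones.

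The difficulty is that each finer chain is obtained from the coarsest one by conditioning on some blocks, and conditioning can slow down a deterministic-scan sampler. ZR point this out using Example 2 of Roberts and Sahu (1997). To our knowledge, the possible size of the effect has not been determined. Existing comparisons for deterministic scans use the smallest eigenvalue of the precision matrix (Sun and Ye, 2021) or the norm of one sweep (Gaitonde and Mossel, 2024; Kwon, 2026). These quantities can be much less favourable than the asymptotic rate, so the comparisons do not control one rate in terms of another.

We solve this problem up to absolute constants, jointly in the depth $k$ and the dimension $\ell$ of the effects. The worst-case slowdown is $k^2\ell^{1-2/k}$. Thus, once level-specific covariates are allowed, no dimension-free version of the ordering holds even with three levels. On the other hand, the coarsest rate always gives a guarantee that does not depend on the width of the tree. In the scalar case we also find the optimal leading constant.

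Throughout, variances are known and the tree is balanced. The *rate* $\rho$ of a chain is its asymptotic $L^2$ rate of convergence, as in ZR, and its *relaxation time* is $1/(1-\rho)$.

### 1.1 Paper overview and structure

Section 2 introduces the models and gives a motivating example. Section 3 states the main theorem, separates the two sources of the slowdown, and deduces a sharp comparison between deterministic and random scans. Section 4 treats scalar effects, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Symmetric multilevel linear models

Consider a rooted tree with levels $0,\dots,k-1$, where $k\ge3$. Every node of level $d-1$ has $I_d\ge2$ children, and level $d$ has $n_d$ nodes. For a leaf $u$, let $u_d$ be its ancestor at level $d$. Each node $t$ carries a parameter $\beta_t\in\mathbb R^\ell$.

**Model Rk** ($k$-level regression model). Independently over leaves,
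$$y_u\sim N\Big(\sum_{d=0}^{k-1}Z_d\beta_{u_d},\ \sigma^2I_J\Big).$$
The $Z_d$ are $J\times\ell$ design matrices, and $Z_0$ has full column rank. The root parameter has a flat prior. The others are independent, with $\beta_t\sim N(0,\Sigma_d)$ at level $d$ and $\Sigma_d\succ0$.

When $\ell=1$ and every $Z_d$ is a column of ones, this is the non-centred form of ZR's Model Sk. Its *normalized variances* are $v_d=\Sigma_d/n_d$ and $v_e=\sigma^2/(Jn_{k-1})$.

Write $b(u)=(\beta_{u_0},\dots,\beta_{u_{k-1}})\in\mathbb R^{k\ell}$. A *level-wise reparametrization* replaces $b(u)$ by $\Lambda b(u)$, where $\Lambda$ is invertible and block lower triangular. This includes centering or partially centering any set of levels.

**Definition 1.** A Gaussian law on $(\beta_t)$ is a *symmetric target with skeleton $Q$* if the quadratic form of its precision matrix is
$$\frac1{n_{k-1}}\sum_u b(u)^TQ\,b(u),\tag{1}$$
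where $Q$ is positive definite with $k\times k$ blocks $Q_{de}$ of size $\ell\times\ell$.

**Lemma 1.** *The posterior of Model Rk is a symmetric target under every level-wise reparametrization. Conversely, every positive definite $Q$ is the skeleton of*

1. *an instance of Model Rk with isotropic priors and no reparametrization;*
2. *a level-wise reparametrization of any given instance with the same $k$ and $\ell$.*

**Sampler GS.** For $d=0,\dots,k-1$ in turn, draw the parameters of level $d$ from their full conditional distribution.

Let $Q^{(p)}=(Q_{de})_{d,e\ge p}$. Let $M^{(p)}$ be its block lower triangular part, including the diagonal blocks, and put
$$B^{(p)}=I-(M^{(p)})^{-1}Q^{(p)}.$$
We omit the superscript when $p=0$, and write $D$ for the block diagonal part of $Q$. The following is the block version of ZR's Theorems 9 and 10.

**Lemma 2** (Multigrid decomposition). *For a symmetric target, Sampler GS decomposes into $k$ independent chains. The rate $\rho_p$ of chain $p$ is the spectral radius of $B^{(p)}$. Chain $0$ consists of the level averages, and is the block Gibbs sampler with precision $Q$.*

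Set $T_p=1/(1-\rho_p)$. The relaxation time of the full sampler is $T=\max_pT_p$. By ZR's Theorem 10, our upper bounds for $\ell=1$ also apply to the non-uniform trees that satisfy their conditions (H) and (S).

### 2.1 Illustrative example

Let $\kappa_s$ be the maximal correlation between two states of the stationary coarsest chain that are $s$ sweeps apart. Thus $\kappa_s=\|Q^{1/2}B^sQ^{-1/2}\|$.

**Proposition 1.** *Fix $\rho\in(0,1)$. Consider the fully non-centred Model Sk with $v_1=\dots=v_{k-1}=v$ and $v/(v+v_e)=\rho$. Then $\rho_0=\rho$ for every $k$. As $k\to\infty$,*
$$T_1\ge(1+o(1))\frac{k^2\rho^2}{2\pi^2(1-\rho)},\qquad \sum_{s\ge0}\kappa_s=O(k).$$

For $\rho<1/2$ this is the parametrization selected by the rule in ZR's Section 7.6, which compares each normalized variance with the sum of those below it. The coarsest chain then has relaxation time below 2, while the sampler has relaxation time at least of order $k^2$.

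The two ingredients of this example are known. The rate $\rho_0$ is as in Papaspiliopoulos et al. (2020, Proposition 3). The matrix $Q^{(1)}$ is the equicorrelated matrix on which cyclic coordinate descent is slow (Sun and Ye, 2021; Lee and Wright, 2019). The question we address is how much worse things can get.

## 3 Sharp comparison with the coarsest chain

Let $\Gamma(k,\ell)$ be the supremum of $T/T_0$ over symmetric targets with $k$ levels and effects of dimension $\ell$. The coarsest chain would always be the slowest if $\Gamma(k,\ell)$ were equal to 1.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $k\ge3$ and $\ell\ge1$,*
$$\max\{1,ck^2\}\,\ell^{1-2/k}\ \le\ \Gamma(k,\ell)\ \le\ 5k^2\,\ell^{1-2/k}.$$
*For three levels,*
$$\ell^{1/3}\le\Gamma(3,\ell)\le7\,\ell^{1/3}.$$

By Lemma 1, the lower bounds are realized by the ordinary non-centred sampler for Model Rk with suitable covariates. They are also realized without covariates, by suitable matrix-valued partial non-centering. In our constructions both $T$ and $T_0$ tend to infinity, and the theorem concerns their ratio.

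The exponent has a geometric origin. The $k$ updates of a sweep trace a $k$-gon. This confines the numerical range of $(I-B)^{-1}$, on the states reachable after one sweep, to a sector of half-angle $\pi/2-\pi/k$. An $m\times m$ matrix with numerical range in this sector can have a norm of order $m^{1-2/k}$ times its spectral radius, and no more. Fractional powers of a triangular Toeplitz matrix attain this order, and we show that they can be embedded in Gibbs samplers.

### 3.1 Two sources of slowdown

The next result replaces the asymptotic rate of the coarsest chain by its correlations at all lags.

**Theorem 2.** *For every symmetric target, whatever the value of $\ell$,*
$$T\le k\sum_{s\ge0}\kappa_s .$$
*The order $k$ of the factor cannot be improved, even for the fully non-centred Model Sk.*

Thus one factor $k$ in Theorem 1 is a real difference in speed between the fine and the coarse chains. The remaining factor $k\ell^{1-2/k}$ comes from a transient of the coarsest chain that its asymptotic rate does not detect. Theorem 1 shows that both losses can occur in the same model.

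### 3.2 Deterministic and random scans

For a Gaussian target with precision $Q$, the random-scan Gibbs sampler has relaxation time $T_{RS}=\lambda_{\max}(Q^{-1}D)$, measured in units of $k$ block updates (Amit, 1996; Roberts and Sahu, 1997).

**Corollary 1.** *Over all Gaussian targets with $k\ge3$ blocks of dimension $\ell$, the supremum of $T_{RS}/T_0$ lies between $ck\ell^{1-2/k}$ and $11k\ell^{1-2/k}$, for an absolute constant $c>0$. Here $T_0$ is the relaxation time of the deterministic scan.*

If speed is instead measured by the norm of one sweep, the random scan loses at most a factor 2 (Kwon, 2026). Corollary 1 gives the sharp order for asymptotic rates.

## 4 Scalar hierarchical models

### 4.1 The optimal constant

**Theorem 3.** *Every symmetric target with $\ell=1$ satisfies*
$$T\le\frac{(k\rho_0+21\sqrt k)^2}{2\pi^2(1-\rho_0)}.$$
*Consequently, for each fixed $\rho\in(0,1)$, as $k\to\infty$,*
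$$\sup\{T:\ \ell=1,\ \rho_0=\rho\}=(1+o(1))\frac{k^2\rho^2}{2\pi^2(1-\rho)}.$$

The example of Section 2.1 is therefore asymptotically the worst one, at every fixed coarsest rate and among all variances, covariates and level-wise reparametrizations. The proof applies the isoperimetric inequality twice, once in the original coordinates and once in a basis that triangularizes the sampler. Each application contributes a factor $k\rho_0/(2\pi)$.

### 4.2 Failure of the ordering with five levels

**Theorem 4.** *For every $k\ge5$, there are variances in Model Sk for which the sampler with level $1$ centred and all later levels non-centred has $\rho_1>\rho_0$.*

Hence ZR's ordering for all centred/non-centred parametrizations cannot be extended beyond four levels.

## 5 Conclusions and future work

For symmetric Gaussian targets, the rate of the level averages determines the relaxation time of the sampler up to a factor of order $k^2\ell^{1-2/k}$, and no better guarantee holds in general. For deep or multivariate models it is therefore worth computing all $k$ rates in Lemma 2. This requires only matrices of size at most $k\ell$.

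Our results leave open whether the dependence on $\ell$ persists when $\rho_0$ is bounded away from 1. They also leave it open for vector models without covariates in which each level is either centred or non-centred. Unknown variances would require different arguments.

---

# Supplementary material

## S1 Preliminary remarks

The proofs are arranged in their logical order. Throughout,
$$\alpha=1-\frac2k,\qquad\theta=\frac{\alpha\pi}2=\frac\pi2-\frac\pi k,\qquad \mathcal S=\{re^{i\psi}:r\ge0,\ |\psi|\le\theta\}.$$
We write $W(A)$ for the numerical range of $A$, $|x|$ for the Euclidean norm, $\|z\|_Q^2=z^*Qz$, and $\mathbf 1$ for a vector of ones. We use the following published results.

* **Gaussian Gibbs samplers** (Roberts and Sahu, 1997, Theorem 1). The deterministic-scan sampler with precision $Q$ is an autoregression with matrix $B=I-M^{-1}Q$. Its rate is the spectral radius of $B$, which is less than 1.
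* **Crouzeix and Palencia (2017).** If $f$ is holomorphic near $W(A)$, then $\|f(A)\|\le(1+\sqrt2)\max_{W(A)}|f|$.
* **Weyl's inequality** (Bhatia, 1997). The product of the $j$ largest moduli of eigenvalues of a matrix is at most the product of its $j$ largest singular values.

Several ideas are borrowed. Sector conditions for products of projections go back to Delyon and Delyon (1999), and Swartworth et al. (2023) describe the numerical ranges of such products. Bounding matrix norms by interpolation with Blaschke products is standard (see Nikolski, 2006). Recovering a triangular operator from its Hermitian part is a basic device in Gohberg and Krein (1970).

## S2 Proofs for Section 2

**Proof of Lemma 1.** Put $Z=(Z_0,\dots,Z_{k-1})$. The posterior precision has the form (1) with
$$Q=n_{k-1}\sigma^{-2}Z^TZ+\operatorname{diag}(0,n_1\Sigma_1^{-1},\dots,n_{k-1}\Sigma_{k-1}^{-1})\succ0.$$
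A reparametrization replaces $Q$ by $\Lambda^{-T}Q\Lambda^{-1}$.

For statement 1, take $n_d\Sigma_d^{-1}=\eta I$ with $0<\eta<\lambda_{\min}(Q)$, take $J=k\ell$, and solve for $Z$ by a matrix square root. For statement 2, let $Q^\circ$ be the given skeleton. Write $Q=R^TR$ and $Q^\circ=R^{\circ T}R^\circ$ with $R,R^\circ$ lower triangular, and take $\Lambda=R^{-1}R^\circ$. ∎

**Proof of Lemma 2.** Give the leaves the uniform measure. Let $\mathcal V_d$ be the space of functions of $u_d$, and let $\mathcal W_p=\mathcal V_p\ominus\mathcal V_{p-1}$, with $\mathcal W_0=\mathcal V_0$. Each $\mathcal W_p$ is non-zero.

The parameters of level $d$ form an element of $\bigoplus_{p\le d}\mathbb R^\ell\otimes\mathcal W_p$. In orthonormal bases of the $\mathcal W_p$, the form (1) is a direct sum with $\dim\mathcal W_p$ copies of $Q^{(p)}$ for each $p$. Updating level $d$ updates block $d$ independently in every copy that contains it. Chain $p$ is the collection of copies of $Q^{(p)}$. ∎

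**Proof of Proposition 1.** Up to scale, $Q=\rho\mathbf1\mathbf1^T+(1-\rho)\operatorname{diag}(0,1,\dots,1)$. The map $z\mapsto z'=Bz$ is
$$z_0'=-\sum_{d\ge1}z_d,\qquad z_1'=\rho z_1,\qquad z_d'=\rho z_d+(1-\rho)z_{d-1}'\quad(d\ge2).$$
Its eigenvalues are $0$ and $\rho$, so $\rho_0=\rho$.

Put $r=2\rho/(1+\rho)<1$. If $|z_d|\le2^d$ for all $d\ge1$, induction gives $|z_d'|\le r2^d$ for all $d\ge1$. The condition number of $Q$ is polynomial in $k$, and $\kappa_s\le1$. Hence $\kappa_s\le\min\{1,C^kr^s\}$ for some $C=C(\rho)$, which gives $\sum_s\kappa_s=O(k)$.

Now let $n=k-1$, so that $Q^{(1)}=(1-\rho)I_n+\rho\mathbf1\mathbf1^T$. The equation $B^{(1)}z=\lambda z$ reads
$$\lambda z_i+\rho\lambda\sum_{j<i}z_j+\rho\sum_{j>i}z_j=0 .$$
If $z_j=q^j$, $q\neq1$ and $q^n=\lambda$, the left side equals $q^i\{\lambda+\rho(q-\lambda)/(1-q)\}$. It vanishes when $q=(1-\rho)/(1-\rho/\lambda)$.

Put $\lambda=e^u$. It therefore suffices to solve $\psi(u)=(u-2\pi i)/n$, where
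$$\psi(u)=\log\frac{1-\rho}{1-\rho e^{-u}}=-\frac{\rho}{1-\rho}u+\frac{\rho}{2(1-\rho)^2}u^2+O(u^3).$$
The implicit function theorem, with $1/n$ as parameter, gives a solution with
$$\operatorname{Im}u=\frac{2\pi(1-\rho)}{\rho n}+O(n^{-2}),\qquad \operatorname{Re}u=-\frac{2\pi^2(1-\rho)}{\rho^2n^2}+O(n^{-3}).$$
For large $n$ this solution has $q\ne1$, and the bound on $T_1$ follows. ∎

## S3 Proofs of the upper bounds

The matrix $B$ is a product of $Q$-orthogonal projections, the last of which has range
$$\mathcal H=\{z\in\mathbb C^{k\ell}:(Qz)_{k-1}=0\}.$$
Thus $\mathcal H$ is invariant under $B$ and has dimension $(k-1)\ell$. Let $\mathcal A$ be the restriction of $(I-B)^{-1}=Q^{-1}M$ to $\mathcal H$, with the $Q$-inner product. Its quadratic form is $z^*Mz$, and its spectral radius is at most $T_0$.

For a vector $z$, let $y_d$ be $Q^{1/2}$ applied to the vector that retains only block $d$ of $z$. Then
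$$z^*Mz=\sum_{e\le d}y_d^*y_e,\qquad z^*Dz=\sum_d|y_d|^2.$$

**Lemma S1.** *Let $\lambda\neq0$ be an eigenvalue of $B^{(p)}$. Let $z$ be an eigenvector, padded with zeros and normalized by $\|z\|_Q=1$. Put $w=1/(1-\lambda)$ and $\nu=z^*Dz$. Then $z\in\mathcal H$, $w=z^*Mz$, $2\operatorname{Re}w=1+\nu$, and*
$$\frac1{1-|\lambda|}=\frac{(1+|\lambda|)|w|^2}{2\operatorname{Re}w-1}\le(k-p+1)|w|.\tag{2}$$
*The relations (2) also hold for $\lambda=0$.*

*Proof.* The eigenvector lies in the range of $B^{(p)}$, so $z\in\mathcal H$. The eigenvalue equation $Q^{(p)}z=(1-\lambda)M^{(p)}z$ gives $w=z^*Mz$. The identity $M+M^T=Q+D$ gives $2\operatorname{Re}w=1+\nu$. Since $\lambda=1-1/w$, we have $1-|\lambda|^2=(2\operatorname{Re}w-1)/|w|^2$. Finally, at most $k-p$ of the $y_d$ are non-zero, so
$$|w|\le\sum_{e\le d}|y_d||y_e|\le\tfrac12(k-p+1)\nu .$$
The case $\lambda=0$ is immediate. ∎

**Lemma S2.** $W(\mathcal A)\subset\mathcal S\setminus\{0\}$.

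*Proof.* Let $z\in\mathcal H$ and $Y_d=y_0+\dots+y_d$, so that $z^*Mz=\sum_dy_d^*Y_d$. The last term is $z_{k-1}^*(Qz)_{k-1}=0$. We may therefore redefine $Y_{k-1}=0$ and read indices modulo $k$. With the unitary discrete Fourier transform,
$$z^*Mz=\sum_{d\in\mathbb Z_k}(Y_d-Y_{d-1})^*Y_d=\sum_{j=0}^{k-1}(1-e^{2\pi ij/k})|\hat Y_j|^2 .$$
Every coefficient lies in the convex cone $\mathcal S$. Also $\operatorname{Re}z^*Mz\ge\|z\|_Q^2/2$, which excludes 0. ∎

**Lemma S3.** *If an $m\times m$ matrix $A$ has spectral radius $r$ and $W(A)\subset\mathcal S\setminus\{0\}$, then*
$$\|A\|\le2(1+\sqrt2)(m+1)^\alpha r .$$

*Proof.* Fix $\beta\in(\alpha,1)$. The map $\zeta=w^{1/\beta}$ sends the sector $|\arg w|<\beta\pi/2$ onto the right half-plane. Let $\zeta_1,\dots,\zeta_m$ be the images of the eigenvalues, counted with algebraic multiplicity. They satisfy $|\zeta_j|\le R:=r^{1/\beta}$. Define
$$b(w)=\prod_{j=1}^m\frac{\zeta-\zeta_j}{\zeta+\bar\zeta_j},\qquad f(w)=w\,(1-b(w)).$$
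By the Cayley–Hamilton theorem $b(A)=0$, so $f(A)=A$.

Each factor of $b$ has modulus at most 1. If $|\zeta|\le(m+1)R$, it follows that $|f(w)|\le2(m+1)^\beta r$. If $|\zeta|>(m+1)R$, each factor is within $2R/(|\zeta|-R)$ of 1, and so
$$|f(w)|\le\frac{2mR\,|\zeta|^\beta}{|\zeta|-R}\le2(m+1)^\beta r,$$
because the middle expression decreases in $|\zeta|$. Apply the Crouzeix–Palencia theorem and let $\beta\downarrow\alpha$. ∎

**Proof of the upper bounds in Theorem 1.** Lemmas S2 and S3 give
$$\|\mathcal A\|\le2(1+\sqrt2)\{(k-1)\ell+1\}^\alpha T_0\le5k\ell^\alpha T_0.\tag{3}$$
By Lemma S1, for $p\ge1$,
$$T_p\le\max\{1,k\|\mathcal A\|\}.\tag{4}$$
Together these prove the general bound.

For $k=3$ we have $B^{(2)}=0$, and the two-block matrix $B^{(1)}$ has its eigenvalues in $[0,1)$. Hence $T_1\le\max\{1,\|\mathcal A\|\}$. The first inequality in (3) gives $\|\mathcal A\|\le2(1+\sqrt2)(3\ell)^{1/3}T_0\le7\ell^{1/3}T_0$. ∎

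**Proof of Theorem 2.** We have $\kappa_s=\|B^s\|_Q\ge\rho_0^s$. Therefore $\sum_s\kappa_s$ is at least $T_0$ and at least $\|\mathcal A\|$. Now use (4). Sharpness follows from Proposition 1. ∎

## S4 Proofs of the lower bounds

A *polygon* for a real square matrix $A$ is a list of real matrices $X_0,\dots,X_{k-1}$ of a common size such that
$$\sum_dX_d=0,\qquad A=\sum_{e\le d}X_d^TX_e .$$
Its *rank* is $\max_d\operatorname{rank}X_d$ and its *kernel* is $\ker X_0$. These conditions imply $A+A^T=\sum_dX_d^TX_d$.

Polygons can be combined as follows. If $(X_d)$ is a polygon for $A$, then $(X_dR)$ is one for $R^TAR$. Stacking the sides of polygons for $A$ and $A'$ gives a polygon for $A+A'$. In particular, we can form polygons for $A\otimes vv^T$, for $vv^T\otimes A$ and for direct sums.

For a subspace $K$, write $A_K$ for the orthogonal compression of $A$ to $K$.

**Lemma S4** (From polygons to samplers). *Suppose that all eigenvalues of $A$ equal $1$, and that $A$ has a polygon of rank at most $\ell$ with kernel $K$. Then there are skeletons $Q_\varepsilon$, with $k$ blocks of size $\ell$, such that as $\varepsilon\downarrow0$*
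$$\varepsilon T_0\to1,\qquad \varepsilon T_{RS}\to\|A+A^T\|,\qquad\liminf\varepsilon T_1\ge\frac{|w|^2}{\operatorname{Re}w}$$
*for every eigenvalue $w$ of $A_K$.*

*Proof.* After adding zero rows if necessary, write $X_d=U_dG_d$, where $U_d$ has $\ell$ orthonormal columns. Put $U=(U_0,\dots,U_{k-1})$, and let $G$ be the vertical stack of the $G_d$. Then $UG=0$ and $G^TG=A+A^T$.

If $Gx=0$ then $Ax=0$, so $G$ is injective. In particular, every eigenvalue of $A_K$ has positive real part. If $M_*$ is the block lower triangular part of $U^TU$, then $G^TM_*G=A$.

Let $G^+=(G^TG)^{-1}G^T$, and let $\Pi$ be the orthogonal projection onto the complement of the range of $G$. Define
$$Q_\varepsilon=U^TU+\varepsilon(G^+)^TG^++\sqrt\varepsilon\,\Pi\succ0 .$$
Then $M_\varepsilon\to M_*$ and $D_\varepsilon\to I$.

For $p\in\{0,1\}$, let $C^{(p)}_\varepsilon$ be $\varepsilon(Q_\varepsilon^{(p)})^{-1}$ padded with zeros. We have
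$$v^TC^{(p)}_\varepsilon v=\max_z\Big\{2v^Tz-|G^+z|^2-\varepsilon^{-1}|Uz|^2-\varepsilon^{-1/2}|\Pi z|^2\Big\},$$
where $z$ is restricted by $z_0=0$ when $p=1$. The maximizers stay bounded, and their limit points lie in the range of $G$, on which both penalties vanish. For $z=Gx$, the restriction $z_0=0$ means $x\in K$. Hence
$$C^{(0)}_\varepsilon\to GG^T,\qquad C^{(1)}_\varepsilon\to GP_KG^T,$$
where $P_K$ is the orthogonal projection onto $K$. The first limit proves the claim about $T_{RS}$.

The non-zero eigenvalues of $C^{(p)}_\varepsilon M_\varepsilon$ are the numbers $\varepsilon/(1-\lambda)$, with $\lambda$ an eigenvalue of $B^{(p)}_\varepsilon$. The non-zero eigenvalues of the limiting matrix are those of $A$ for $p=0$, and those of $A_K$ for $p=1$.

If $\varepsilon/(1-\lambda)\to w\ne0$, the equality in (2) gives $\varepsilon/(1-|\lambda|)\to|w|^2/\operatorname{Re}w$. If $\varepsilon/(1-\lambda)\to0$, the inequality in (2) gives $\varepsilon/(1-|\lambda|)\to0$. Continuity of the spectrum completes the proof. ∎

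Let $V_n$ be the $n\times n$ matrix with ones on and below the diagonal and zeros above it. Put $\tilde V_n=V_n-\frac12\mathbf1\mathbf1^T$.

**Lemma S5** (Three polygons).

1. *$V_{k-1}$ has a polygon of rank $1$ with kernel $\mathbf1^\perp$.*
2. *If $2n\le k-1$, then $\tilde V_n$ has a polygon of rank $1$ whose non-zero sides occupy any prescribed $2n$ indices in $\{1,\dots,k-1\}$.*
3. *Let $F$ be a real $s\times s$ matrix with $W(F)\subset\mathcal S$, and let $h\in\mathbb R^s$. Then $F$ has a polygon of rank at most $s$ whose kernel $K$ contains $h$, and for which $F_K$ is symmetric.*

*Proof.* For statement 1, take $X_0=-\mathbf1^T$ and $X_d=e_d^T$.

For statement 2, place $e_1^T,\dots,e_n^T,-e_1^T,\dots,-e_n^T$, each divided by $\sqrt2$, at the prescribed indices in increasing order. The resulting matrix is $\frac12(V_n+V_n-\mathbf1\mathbf1^T)$.

For statement 3, put
$$P=\frac{F+F^T}{4\cos\theta}-i\,\frac{F-F^T}{4\sin\theta}.$$
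The sector condition gives $P\succeq0$, and $F=e^{i\theta}P+e^{-i\theta}\bar P$. Write $P=R^*R$ with $R$ of size $s\times s$. After multiplying $R$ on the left by a unitary matrix, we may assume that $Rh$ is purely imaginary.

With $\omega=e^{-2\pi i/k}$, take
$$X_d=\{8\sin(\pi/k)/k\}^{1/2}\operatorname{Re}(\omega^dR).$$
These matrices sum to zero. Since $k\ge3$,
$$\sum_{e\le d}\omega^{d+e}=0,\qquad\sum_{e\le d}\omega^{e-d}=\frac k{1-\omega^{-1}}=\frac{ke^{i\theta}}{2\sin(\pi/k)} .$$
Expanding the product gives $\sum_{e\le d}X_d^TX_e=e^{i\theta}P+e^{-i\theta}\bar P=F$.

Finally, $K$ consists of the real $x$ for which $Rx$ is purely imaginary. For $x,x'\in K$ the number $(Rx)^*Rx'$ is real, so $x^TFx'=2\cos\theta\,(Rx)^*Rx'$ is symmetric in $x$ and $x'$. ∎

Let $N$ be the $s\times s$ lower shift matrix. For $0\le r\le1$, define
$$F_r=\{(I+rN)(I-rN)^{-1}\}^\alpha .$$
This is a real lower triangular Toeplitz matrix with unit diagonal.

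**Lemma S6** (Fractional matrices).

1. *$W(F_1)\subset\mathcal S$ and $\mathbf1^TF_1\mathbf1\ge s^{1+\alpha}$.*
2. *For $r=(s-1)/(s+1)$ we have $\|F_r\|\le s^\alpha$, and there is $g\in\mathbb R^s$ with $|g|^2\ge s^\alpha/7$ and $W(F_r-gg^T)\subset\mathcal S$.*

*Proof.* For $r<1$, put $\zeta(t)=(1+re^{it})/(1-re^{it})$ and $\hat x(t)=\sum_{j=0}^{s-1}x_je^{ijt}$. Then
$$x^*F_rx=\frac1{2\pi}\int_0^{2\pi}\zeta^\alpha|\hat x|^2\,dt .\tag{5}$$
Since $\operatorname{Re}\zeta>0$, this lies in $\mathcal S$. Letting $r\uparrow1$ gives $W(F_1)\subset\mathcal S$.

Let $C=(I+N)(I-N)^{-1}$, so that $C+C^T=2\,\mathbf1\mathbf1^T$. Put $h=\mathbf1/\sqrt s$ and $y=(C+tI)^{-1}h$ for $t>0$. Then
$$h^Ty=(\mathbf1^Ty)^2+t|y|^2\ge(s+t)(h^Ty)^2,$$
so $h^Ty\le1/(s+t)$. The integral formula for fractional powers now gives
$$h^TF_1h=\frac{\sin\alpha\pi}{\pi}\int_0^\infty\{1-t\,h^T(C+tI)^{-1}h\}\,t^{\alpha-1}dt\ge\frac{\sin\alpha\pi}{\pi}\int_0^\infty\frac{s\,t^{\alpha-1}}{s+t}\,dt=s^\alpha .$$

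For statement 2, we have $|\zeta|\le s$, which gives the bound on the norm. With $\psi=|\arg\zeta|$, concavity of the sine gives
$$\sin\theta\operatorname{Re}\zeta^\alpha-\cos\theta\,|\operatorname{Im}\zeta^\alpha|=|\zeta|^\alpha\sin\{\alpha(\tfrac\pi2-\psi)\}\ge\alpha|\zeta|^\alpha\cos\psi\ge\alpha s^{\alpha-1}\operatorname{Re}\zeta .$$
Since $\sin\theta\le\alpha\pi/2$, it follows that $\zeta^\alpha-a\operatorname{Re}\zeta\in\mathcal S$ for $a=(2/\pi)s^{\alpha-1}$.

The function $\operatorname{Re}\zeta$ is the Poisson kernel, so the Cauchy–Schwarz inequality gives
$$\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\zeta\,|\hat x|^2dt\ge\Big|\sum_jx_jr^j\Big|^2 .$$
By (5), the vector $g=\sqrt a\,(1,r,\dots,r^{s-1})$ therefore satisfies $W(F_r-gg^T)\subset\mathcal S$. Finally, $r^{2s}\le e^{-4}$ and $1-r^2\le4/s$, so $|g|^2\ge a(1-e^{-4})s/4\ge s^\alpha/7$. ∎

The next lemma prepares the construction for large $k$.

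**Lemma S7.** *Let $k\ge200$ and $\ell\ge1$. There are a lower triangular matrix $L$ with unit diagonal and a real vector $\gamma$ such that, with $\Delta=L-\gamma\gamma^T$:*

1. *$|\gamma|^2\ge\ell^\alpha/168$ and $\|\Delta\|\le15|\gamma|^2$;*
2. *$I_{k-1}\otimes\Delta$ has a polygon of rank at most $\ell-1$, whose kernel is $\mathbb R^{k-1}\otimes K'$ for some subspace $K'$ containing $\gamma$.*

*Proof.* For $\ell\le4$, take the scalars $L=\gamma=1$ and the zero polygon. Otherwise we choose integers $n,s$, a matrix $F$ and a vector $g$ as follows.

* If $5\le\ell<2k$, take $n=\lfloor(\ell-1)/4\rfloor$, $s=1$ and $F=g=1$.
* If $\ell\ge2k$, take $n=\lfloor(k-1)/2\rfloor$, $s=\lfloor\ell/(2k)\rfloor$, and $F,g$ from Lemma S6(2).

In both cases $2n\le k-1$. Also $ns^\alpha\ge\ell^\alpha/12$: in the first case $n\ge\ell/8$, and in the second $n\ge k/3$ and $s\ge\ell/(4k)$.

With $\mathbf1\in\mathbb R^n$, put
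$$L=F\otimes\tfrac12\mathbf1\mathbf1^T+I_s\otimes\tilde V_n,\qquad\gamma=g\otimes\mathbf1/\sqrt2 .$$
Since $L=(F-I)\otimes\frac12\mathbf1\mathbf1^T+I_s\otimes V_n$, it is lower triangular with unit diagonal. We have $|\gamma|^2\ge ns^\alpha/14$. As $\|\tilde V_n\|\le n/2$, we also have $\|L\|\le ns^\alpha\le14|\gamma|^2$. This proves statement 1.

For statement 2, note that
$$\Delta=(F-gg^T)\otimes\tfrac12\mathbf1\mathbf1^T+I_s\otimes\tilde V_n .$$

Suppose $\ell\ge2k$. Use Lemma S5(3) with $h=g$ for the first term and Lemma S5(2) for the second. This gives a polygon for $\Delta$ of rank at most $2s$ whose kernel contains $\gamma$. The direct sum of $k-1$ copies has rank at most $2(k-1)s\le\ell-1$.

Suppose $5\le\ell<2k$, so that $\Delta=\tilde V_n$. Choose $\lfloor(k-1)/(2n)\rfloor\ge(k-1)/(4n)$ disjoint sets of $2n$ indices in $\{1,\dots,k-1\}$. Distribute the $k-1$ copies of $\tilde V_n$ evenly among these sets, using Lemma S5(2). Each index is used by at most $4n\le\ell-1$ copies, and $X_0=0$. ∎

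**Proof of the lower bounds in Theorem 1.** First take $A=F_1$ with $s=\ell$, and apply Lemma S5(3) with $h=\mathbf1$. By Lemma S6(1), the symmetric matrix $A_K$ has an eigenvalue of at least $\ell^\alpha$. Lemma S4 gives $\Gamma(k,\ell)\ge\ell^\alpha$ for every $k\ge3$. For $k<200$ this also proves the bound $ck^2\ell^\alpha$.

For $k\ge200$, use Lemma S7 and set
$$A=V_{k-1}\otimes\gamma\gamma^T+I_{k-1}\otimes\Delta=(V_{k-1}-I)\otimes\gamma\gamma^T+I_{k-1}\otimes L .\tag{6}$$
This matrix is lower triangular with unit diagonal. By Lemmas S5(1) and S7, it has a polygon of rank at most $\ell$ with kernel
$$K=(\mathbb R^{k-1}\otimes K')\cap(\mathbf1\otimes\gamma)^\perp .$$

Let $\omega=e^{2\pi i/(k-1)}$ and $u=(\omega^j)_{j=1}^{k-1}$. Then $u\perp\mathbf1$, and $V_{k-1}u$ equals $\phi u$ plus a multiple of $\mathbf1$, where $\phi=1/(1-\omega^{-1})$. Note that
$$\operatorname{Re}\phi=\tfrac12,\qquad|\phi|\ge\frac{k-1}{2\pi}>30 .$$
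It follows that, after complexification, $u\otimes K'$ is invariant under $A_K$, and that $A_K$ acts on it as $\phi\gamma\gamma^T+\Delta_{K'}$.

The matrix $\phi\gamma\gamma^T$ is normal. Hence, for $0\le t\le1$, the spectrum of $\phi\gamma\gamma^T+t\Delta_{K'}$ lies in the two disjoint discs of radius $15|\gamma|^2$ centred at $0$ and $\phi|\gamma|^2$. By continuity in $t$, the second disc contains an eigenvalue $w$ of $A_K$. It satisfies $|w|\ge|\phi||\gamma|^2/2$ and $\operatorname{Re}w\le16|\gamma|^2$. Lemma S4 now gives
$$\Gamma(k,\ell)\ge\frac{|\phi|^2|\gamma|^2}{64}\ge\frac{(k-1)^2\ell^\alpha}{256\pi^2\cdot168}.\qquad∎$$

**Proof of Corollary 1.** We have $(I-B)^{-1}=I+(I-B)^{-1}B$, and $B$ is a $Q$-contraction into $\mathcal H$. Hence $\|(I-B)^{-1}\|_Q\le1+\|\mathcal A\|$. Since $z^TDz=2z^TMz-z^TQz$, inequality (3) gives $T_{RS}\le1+2\|\mathcal A\|\le11k\ell^\alpha T_0$.

For the lower bound, Lemma S4 shows that the supremum is at least $\|A+A^T\|$ for each matrix $A$ used above. For $A=F_1$ this is at least $2\ell^\alpha$, which suffices when $k<200$. For the matrix (6), test with the vector $\mathbf1\otimes\gamma$ and use $\Delta+\Delta^T\succeq0$. This gives $\|A+A^T\|\ge k|\gamma|^2\ge k\ell^\alpha/168$. ∎

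## S5 Proofs for scalar models

Write $\operatorname{low}(S)$ for the strictly lower triangular part of a matrix $S$, and $\|\cdot\|_F$ for the Frobenius norm.

**Lemma S8.** *If $S=H+E$ with $H,E\succeq0$, then for every complex vector $x$,*
$$|\operatorname{Im}x^*\operatorname{low}(S)x|\le\frac{\big(|x|\sqrt{\operatorname{tr}H}+\sqrt{x^*Sx}\big)^2}{2\pi}+|x|^2\|E\|_F .$$

*Proof.* The contribution of $E$ is at most $|x|^2\|E\|_F$. For $H$, put $y_j=x_jH^{1/2}e_j$. Let $Y$ be the closed polygonal curve that starts at $0$, takes the steps $y_j$ in order, and returns directly to $0$. Its length is
$$\mathcal L=\sum_j|y_j|+\sqrt{x^*Hx}\le|x|\sqrt{\operatorname{tr}H}+\sqrt{x^*Sx}.$$
Integration along the segments gives $\operatorname{Im}\oint(dY)^*Y=\operatorname{Im}x^*\operatorname{low}(H)x$.

Parametrize $Y$ by arc length and subtract its mean, which does not change the integral. Wirtinger's inequality then gives $\|Y\|_{L^2}\le\frac{\mathcal L}{2\pi}\|Y'\|_{L^2}$. By the Cauchy–Schwarz inequality, the integral has modulus at most $\mathcal L^2/(2\pi)$. ∎

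Rescale the coordinates so that $D=I$, which changes no rate, and write $t=T_0$. Let $w_1,\dots,w_k$ be the eigenvalues of $\tilde A=Q^{-1/2}MQ^{-1/2}$, in order of decreasing modulus. Since $\det M=1$ and $\tilde A+\tilde A^T=I+Q^{-1}$,
$$|w_i|\le t,\qquad\prod_i|w_i|=\det Q^{-1},\qquad\operatorname{tr}Q^{-1}=\sum_i(2\operatorname{Re}w_i-1)\le2kt.\tag{7}$$

**Lemma S9.** *There are decompositions $Q=H+E$ and $Q^{-1}=H'+E'$ into positive semidefinite matrices with*
$$\operatorname{tr}H\le k\rho_0,\qquad\|E\|_F\le\sqrt{2k},\qquad\operatorname{tr}H'\le k\rho_0t,\qquad\|E'\|_F\le2t\sqrt k .$$

*Proof.* Let $\varphi(x)=x$ for $0<x\le1$ and $\varphi(x)=1+\log x$ for $x\ge1$. Then $0\le\varphi(x)\le x$ and $\varphi(x)^2\le2x$. Moreover,
$$\varphi(x)\ge a+a\log(x/a)\qquad(0<a\le1).\tag{8}$$
Take $E=\varphi(tQ)/t$ and $E'=t\,\varphi(Q^{-1}/t)$. The two Frobenius bounds follow from $\operatorname{tr}Q=k$ and (7).

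By (8) with $a=1$, and by (7),
$$\operatorname{tr}E\ge\{k+\log(t^k\det Q)\}/t\ge k/t .$$
Hence $\operatorname{tr}H\le k-k/t=k\rho_0$.

It remains to bound $\operatorname{tr}H'$. Let $s_1\ge\dots\ge s_k$ be the eigenvalues of $Q^{-1}$. Since $M+M^T\succeq I$, we have $\|M^{-1}\|\le2$. The eigenvalues of $M^{-1}Q$ are the $1/w_i$, so Weyl's inequality gives
$$\prod_{i>j}|w_i|^{-1}\le2^{k-j}\prod_{i>j}s_i^{-1}.$$
Together with the determinant identity in (7), this yields
$$\sum_{i\le j}\log\frac{s_i}{|w_i|}\ge-(k-j)\log2\qquad(1\le j\le k).$$

Put $a_i=|w_i|/t$ and $a_{k+1}=0$. Summation by parts gives
$$\sum_ia_i\log\frac{s_i}{|w_i|}\ge-\log2\sum_j(a_j-a_{j+1})(k-j)\ge-\sum_i(1-a_i).$$
Applying (8) with $x=s_i/t$ and $a=a_i$, we obtain $\operatorname{tr}E'\ge t\sum_i(2a_i-1)$. By (7), $\operatorname{tr}Q^{-1}\le2t\sum_ia_i-k$. Hence $\operatorname{tr}H'\le k(t-1)=k\rho_0t$. ∎

**Proof of Theorem 3.** Take $\lambda,z,w,\nu$ as in Lemma S1, for any $p$. Put $b=|\operatorname{Im}w|$ and $h=k\rho_0\le k$. Since $z^*Qz=1$ and $\nu=|z|^2$, we have $1/k\le\nu\le2kt$. By (2),
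$$\frac1{1-|\lambda|}\le\frac{(1+\nu)^2}{2\nu}+\frac{2b^2}\nu\le2kt+\frac{2b^2}\nu.\tag{9}$$

We bound $b$ in two ways. First, $\operatorname{Im}w=\operatorname{Im}z^*\operatorname{low}(Q)z$, so Lemmas S8 and S9 give
$$b\le\frac{(\sqrt{\nu h}+1)^2}{2\pi}+\nu\sqrt{2k}.\tag{10}$$

Second, pass to a unitary basis in which $\tilde A$ is lower triangular. In that basis $\tilde A=\operatorname{diag}(w_i)+\operatorname{low}(Q^{-1})$, because $\tilde A+\tilde A^*=I+Q^{-1}$. The unit vector $x=Q^{1/2}z$ satisfies $x^*\tilde Ax=w$ and $x^*Q^{-1}x=\nu$. The same two lemmas give
$$b\le t+\frac{(\sqrt{th}+\sqrt\nu)^2}{2\pi}+2t\sqrt k.\tag{11}$$

If $\nu\le t$, then (10) and $\nu t\ge1/k$ give
$$\frac b{\sqrt{\nu t}}\le\frac{h+2\sqrt h+\sqrt k}{2\pi}+\sqrt{2k}.$$
If $\nu\ge t$, then (11) and $\nu/t\le2k$ give
$$\frac b{\sqrt{\nu t}}\le1+\frac{h+2\sqrt h+\sqrt{2k}}{2\pi}+2\sqrt k .$$
For $k\ge3$, both bounds are at most $(h+20\sqrt k)/(2\pi)$. Substituting in (9) and using $4\pi^2<21^2-20^2$, we get
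$$\frac1{1-|\lambda|}\le\frac{t\,(h+21\sqrt k)^2}{2\pi^2}.$$
This bound is trivially true for $\lambda=0$ as well, which proves the first claim. Proposition 1 supplies the matching lower bound. ∎

**Proof of Theorem 4.** Let $n=k-2\ge3$. Take $v_e=1$, $v_1=a/(1-a)$ and $v_2=\dots=v_{k-1}=c/(1-c)$, with $a,c\in(0,1)$. When only level 1 is centred,
$$z^TQz=\frac{(z_1-z_0)^2}{v_1}+\sum_{d\ge2}\frac{z_d^2}{v_d}+\Big(\sum_{d\ge1}z_d\Big)^2 .$$
The eigenvalues of $B^{(p)}$ are the zeros of $\det\{(\lambda-1)M^{(p)}+Q^{(p)}\}$.

A matrix with diagonal entries $d_i$, entries $\lambda$ below the diagonal and entries $1$ above it has determinant
$$\frac{\prod_i(d_i-\lambda)-\lambda\prod_i(d_i-1)}{1-\lambda}.$$
For $p=1$ the diagonal is $(\lambda/a,\lambda/c,\dots,\lambda/c)$. Hence every root $\lambda\ne1$ of
$$(\lambda-a)(\lambda-c)^n=(1-a)(1-c)^n\lambda^n\tag{12}$$
is an eigenvalue of $B^{(1)}$.

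For $p=0$ and $\lambda\neq0$, eliminating $z_0$ replaces $\lambda/a$ by $(\lambda-1+a)/a$. The non-zero eigenvalues of $B$ therefore satisfy
$$(\lambda-c)^n=(1-a)(1-c)^n\lambda^{n-1}.\tag{13}$$

Take $c=1-\varepsilon$ and $a=1-h\varepsilon$, with $h>0$ fixed and $\varepsilon\downarrow0$. By (13), $|\lambda-c|\le\varepsilon(h\varepsilon)^{1/n}$, so $\rho_0\le1-\varepsilon+o(\varepsilon)$.

In (12), substitute $\lambda=c+\varepsilon y$. The equation tends to $y^n(y-1+h)=h$. As $h\downarrow0$, this limiting equation has a root $y_h\sim h^{1/n}e^{i\pi/n}$. Since $n\ge3$, we can fix $h$ so small that $\operatorname{Re}y_h>0$ and $y_h\ne1$. By continuity of roots,
$$\rho_1\ge1-\varepsilon+\varepsilon\operatorname{Re}y_h+o(\varepsilon),$$
which exceeds $\rho_0$ for all small $\varepsilon$. ∎
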